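\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathrsfs,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\K}{\mathscr{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{\LARGE \bf Learning to Disclose Information by Persuading the Average Receiver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online linear quadratic persuasion, a sender repeatedly discloses information about a Gaussian state to receivers whose quadratic costs are chosen by an adversary. Velicheti, Bastopcu, Etesami and Ba\c{s}ar showed that, with full feedback, the regret over $T$ rounds is $\mathcal{O}(\log T)$ when signaling has a strongly convex cost and $\mathcal{O}(\sqrt T)$ when it is free. We give a short, self-contained proof. The sender solves the static game against an average of the past receivers, and both rates follow from completing one square. The argument needs no total variation estimate, no bound on the gradient of the signaling cost, and no projection inequality. It recovers the original constant, and it covers the differential entropy cost without smoothing. We also treat the original gradient algorithm and bandit feedback.
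\end{abstract}

\section{INTRODUCTION}
A platform that sells advertising space knows more about that space than its buyers do, and it can choose how much to tell them. The best choice depends on the preferences of the next buyer, which the platform learns only afterwards. A natural response is to design the disclosure for the average buyer seen so far. In this paper we show that this response also leads to a short regret analysis.

Disclosure with commitment was modeled by Kamenica and Gentzkow \cite{KG}, who later added a cost for informative signals \cite{GK}. With a Gaussian state and quadratic costs, the sender's problem is an optimization over covariance matrices \cite{Tamura,SB,MU}. Castiglioni et al.\ \cite{CCMG} introduced an online model with finitely many states and receiver types. Later work addresses its optimal rates \cite{Bern} and learning across related tasks \cite{TYB}.

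The online Gaussian problem is due to Velicheti, Bastopcu, Etesami and Ba\c{s}ar \cite{VBEB}. Their main result \cite[Lemma 4]{VBEB} is the regret bound
\begin{equation}\label{eq:goal}
R_T\le \frac{G^2}{2\alpha\beta}(1+\log T),
\end{equation}
where the signaling cost is $\alpha$-strongly convex with weight $\beta>0$, and $G$ bounds the gradient of the sender's total cost. For $\beta=0$ they obtain $\mathcal{O}(\sqrt T)$. Their proof constructs policies through two successive diagonalizations. It derives the strong convexity of the entropy cost from total variation estimates for Gaussians \cite{Chr,MHT}. It then smooths the entropy to make its gradient bounded, and invokes the regret theorem of \cite{HAK}. We know of no later proof of this result.

Our starting point is that the signaling cost is the same in every round. The sender can account for it before acting, so only a \emph{linear} term is unknown. Adding a linear term to a strongly convex function leaves the old minimizer nearly optimal, as one sees by completing a square. Summing these errors over the rounds proves \eqref{eq:goal}. The signaling cost is never linearized, so it needs neither a gradient bound nor smoothing. We also replace the diagonalizations by splitting the state into two independent parts, and the total variation estimates by one second derivative. The whole proof consists of Lemmas~\ref{lem:static}--\ref{lem:main}.

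The tools are known, and our contribution is the shorter route through them. With its default initialization, our rule is Xiao's regularized dual averaging \cite{Xiao}, whose logarithmic regret is established there. Telescoping the optimal values is the idea of McMahan's strong FTRL lemma \cite{McM}, which refines the argument of \cite{KV}. Inserting a guess for the coming loss is as in \cite{RS}. The splitting is the Gaussian test channel of rate distortion theory \cite[Ch.~10]{CT}, and the derivative computation is standard \cite{BV}. We prove what we need from these sources.

\subsubsection*{Notations}
For symmetric matrices, $\ip{X}{Y}=Tr(XY)$, and $X\preceq Y$ means that $Y-X$ is positive semi-definite. We write $\|\cdot\|_F$ for the Frobenius norm, $O$ for the zero matrix, $\dagger$ for the pseudo-inverse, and $\Pi_\K$ for Frobenius projection onto $\K$. Logarithms are natural.

\section{System Model and Problem Formulation}
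We use the model of \cite{VBEB}. The state is $\omega\sim\mathcal N(0,\Sigma_0)$ in $\mathbb R^d$, with $\Sigma_0\ne O$. The sender commits to a possibly randomized policy $\eta$, which produces a signal $y\in\mathbb R^d$ from $\omega$. Let
\[
\hat\omega=\E[\omega|y],\qquad e=\omega-\hat\omega,\qquad \Sigma_e=\E[ee^\top].
\]
A receiver of type $\theta=\{Q,R\}$, with $R^\top R$ invertible, minimizes $\E[\|Q\omega+Ru\|^2\,|\,y]$. Its action is thus $u=-\Lambda\hat\omega$, where $\Lambda=(R^\top R)^{-1}R^\top Q$. For a fixed $\beta\in[0,1)$, the sender pays
\[
v_s(\eta,\theta)=(1-\beta)\E\|Q_S\omega+R_Su\|^2+\beta c(\eta),
\]
where $c(\eta)=-h(\Sigma_e)$ is the signaling cost.

Let $\K=\{X\,|\,O\preceq X\preceq\Sigma_0\}$ and $D=Tr(\Sigma_0)$, so that $\|X\|_F\le Tr(X)\le D$ on $\K$. Let $\sigma$ be the largest eigenvalue of $\Sigma_0$.

\begin{definition}
A function $f:\K\to\mathbb R\cup\{+\infty\}$ is $m$-strongly convex if, for all $X,Y\in\K$ and $s\in(0,1)$,
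\begin{align}
f(sX+(1-s)Y)\le{}& sf(X)+(1-s)f(Y)\nonumber\\
&-\tfrac m2 s(1-s)\|X-Y\|_F^2.\label{eq:sc}
\end{align}
\end{definition}

For $\beta>0$, we assume that $-h$ is $\alpha$-strongly convex with $\alpha>0$, lower semicontinuous, and finite somewhere. This includes every $h$ allowed in \cite{VBEB}, where $h$ must also have a bounded gradient. For $\beta=0$, all terms containing $h$ or $\alpha$ are omitted.

\subsection{Reducing the Static Game}
The first lemma expresses the sender's cost through $\Sigma_e$ and identifies the attainable values of $\Sigma_e$. The statement is known \cite{Tamura,SB,VBEB}. For a given type, put
\[
M=Q_S-R_S\Lambda,\qquad V=M^\top M-Q_S^\top Q_S.
\]

\begin{lemma}\label{lem:static}
Every policy has $\Sigma_e\in\K$ and
\[
\E\|Q_S\omega+R_Su\|^2=\ip{M^\top M}{\Sigma_0}-\ip{V}{\Sigma_e}.
\]
For every $X\in\K$, some linear plus noise policy has $e\sim\mathcal N(0,X)$.
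\end{lemma}
\begin{proof}
Since $\E[e|y]=0$, the vectors $e$ and $\hat\omega$ are uncorrelated. Hence $\hat\omega$ has covariance $\Sigma_0-\Sigma_e$, and $\Sigma_e\in\K$. The formula follows by taking the mean square of $Q_S\omega+R_Su=Q_Se+M\hat\omega$.

Given $X$, let $S=\Sigma_0-X$ and take independent $y\sim\mathcal N(0,S)$ and $e\sim\mathcal N(0,X)$. Then $\omega=y+e$ has the prior law, and $\E[\omega|y]=y$. So the sender can simply draw $y$ from its conditional law given $\omega$. By Gaussian conditioning, this means sending
\begin{equation}\label{eq:policy}
y=S\Sigma_0^\dagger\omega+w,\qquad w\sim\mathcal N(0,S-S\Sigma_0^\dagger S),
\end{equation}
with $w$ independent of $\omega$.
\end{proof}

Up to a term that does not depend on the policy, the sender therefore chooses $X\in\K$ and pays
\begin{equation}\label{eq:J}
J(X)=-(1-\beta)\ip VX-\beta h(X).
\end{equation}

\begin{example}
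Let $\omega\sim\mathcal N(0,1)$ be the quality of a slot. Suppose that the platform has quadratic cost $(\omega-u)^2$ and the buyer has cost $(a\omega-u)^2$. Then $V=a^2-2a$. The platform leaves error variance $X\in[0,1]$ by sending $(1-X)\omega$ plus Gaussian noise of variance $X(1-X)$.
\end{example}

\subsection{Entropy Cost}\label{sec:entropy}
The online algorithm of \cite{VBEB} uses the smoothed entropy $h(X)=\log\det(X+\epsilon I)$ with $\epsilon>0$. The next lemma verifies our assumption for this cost, and allows $\epsilon=0$ as well. We set $\log 0=-\infty$, so that $-h$ is lower semicontinuous.

\begin{lemma}\label{lem:logdet}
If $\epsilon\ge0$ and $\Sigma_0+\epsilon I\succ O$, then $f(X)=-\log\det(X+\epsilon I)$ is $\alpha$-strongly convex on $\K$ with $\alpha=(\sigma+\epsilon)^{-2}$.
\end{lemma}
\begin{proof}
We may assume that $f(X)$ and $f(Y)$ are finite. Put $H=X-Y$. For $s\in[0,1]$, the matrix $Z=Y+sH+\epsilon I$ has eigenvalues $z_i\in(0,\sigma+\epsilon]$. In an orthonormal eigenbasis of $Z$,
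\begin{align*}
\frac{d^2}{ds^2}f(Y+sH)&=Tr(Z^{-1}HZ^{-1}H)\\
&=\sum_{i,j}\frac{H_{ij}^2}{z_iz_j}\ge\alpha\|H\|_F^2.
\end{align*}
Thus $f(Y+sH)-\frac\alpha2s^2\|H\|_F^2$ is convex in $s$, which gives \eqref{eq:sc}.
\end{proof}

One may also take $-c(\eta)$ to be the differential entropy of $e$, assuming $\Sigma_0\succ O$. This entropy is $-\infty$ if $e$ has no density. Otherwise, it equals
\begin{equation}\label{eq:entropy}
h(\Sigma_e):=\tfrac12\log\det\Sigma_e+\tfrac d2(1+\log2\pi)
\end{equation}
minus the relative entropy of $e$ with respect to $\mathcal N(0,\Sigma_e)$, which is nonnegative \cite[Ch.~8]{CT}. So every policy has $c(\eta)\ge-h(\Sigma_e)$, with equality for \eqref{eq:policy}. Our sender uses only policies of the form \eqref{eq:policy}. Hence a regret bound for \eqref{eq:entropy} also holds for the differential entropy cost, against all policies.

\section{Online Persuasion of the Average Receiver}
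An adversary now fixes types $\theta_1,\dots,\theta_T$. In round $t$ the sender commits to $\eta_t$ without knowing $\theta_t$, and a fresh state is drawn. The regret is
\[
R_T=\sup_{\theta_1,\dots,\theta_T}\Big\{\sum_{t=1}^T\E[v_s(\eta_t,\theta_t)]-\inf_\eta\sum_{t=1}^Tv_s(\eta,\theta_t)\Big\}.
\]
Let $V_t$ and $J_t$ be the matrix $V$ and the function \eqref{eq:J} of type $\theta_t$. If the sender implements $X_t\in\K$ through \eqref{eq:policy}, then by Lemma~\ref{lem:static} the expression in braces is the expectation of
\[
r_T=\sum_{t=1}^TJ_t(X_t)-\min_{X\in\K}\sum_{t=1}^TJ_t(X).
\]

Let $B>0$ bound $\|V\|_F$ over the admissible types. In \cite{VBEB}, the types satisfy $\|Q\|_F\le\kappa$, and the constant $G$ involves a single $\lambda_{\min}>0$ with $R^\top R\succeq\lambda_{\min}I$. Under these conditions $\|R_S\Lambda\|_F\le k:=\kappa\|R_S\|_F/\sqrt{\lambda_{\min}}$, so $\|V\|_F\le k^2+2k\|Q_S\|_F$.

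\subsection{Full Information Feedback}
Here $\theta_t$ is revealed after round $t$. Algorithm~\ref{alg:avg} averages the past matrices together with a fixed symmetric matrix $V_0$, which stands in for the current receiver. With $\nu=0$, it plays the static optimum against this average. The weight $\nu$ is needed only when $\beta=0$.

\begin{algorithm}[t]
\caption{Persuading the Average Receiver}\label{alg:avg}
\begin{small}
\begin{algorithmic}[1]
\State \textbf{Input:} symmetric $V_0$ (default $O$), and $\nu\ge0$ with $\nu+\alpha\beta>0$.
\For{$t=1$ to $T$}
\State \textbf{Average:} $\bar V_t=(V_0+V_1+\dots+V_{t-1})/t$.
\State \textbf{Solve:} let $X_t$ minimize, over $X\in\K$,
\[
-(1-\beta)\ip{\bar V_t}{X}-\beta h(X)+\tfrac{\nu}{2t}\|X\|_F^2.
\]
\State \textbf{Commit} to \eqref{eq:policy} with $S=\Sigma_0-X_t$, then observe $V_t$.
\EndFor
\end{algorithmic}
\end{small}
\end{algorithm}

The minimizer $X_t$ exists and has finite cost, because the objective is lower semicontinuous and somewhere finite on the compact set $\K$. We can now prove the main result.

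\begin{lemma}[Main result]\label{lem:main}
For all symmetric $V_1,\dots,V_T$, Algorithm~\ref{alg:avg} satisfies
\begin{equation}\label{eq:main}
r_T\le\frac{\nu D^2}{2}+\sum_{t=1}^T\frac{(1-\beta)^2\|V_t-V_0\|_F^2}{2(\nu+\alpha\beta t)}.
\end{equation}
In particular:

(a) If $\beta>0$, then $\nu=0$ and $V_0=O$ give
\[
R_T\le\frac{(1-\beta)^2B^2}{2\alpha\beta}(1+\log T).
\]

(b) If $\beta>0$ and some $X^\circ\in\K$ has $\|\nabla J(X^\circ)\|_F\le G$ for all types, then $\nu=0$ and $V_0=-\frac{\beta}{1-\beta}\nabla h(X^\circ)$ give \eqref{eq:goal}.

(c) If $\beta=0$, then $\nu=B\sqrt T/D$ and $V_0=O$ give $R_T\le BD\sqrt T$.
\end{lemma}
\begin{proof}
Let $L_t(X)=\frac\nu2\|X\|_F^2+\sum_{i=1}^tJ_i(X)$, and let $J_0$ be \eqref{eq:J} with $V=V_0$. Fix $t\ge1$ and put
\[
F=L_{t-1}+J_0,\quad m=\nu+\alpha\beta t,\quad A=(1-\beta)(V_0-V_t).
\]
Then $X_t$ minimizes $F$, the function $F$ is $m$-strongly convex, and $L_t=F+\ip A\cdot$.

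For $X\in\K$, apply \eqref{eq:sc} to the right side of $F(X_t)\le F(sX+(1-s)X_t)$. Rearranging, dividing by $s$ and letting $s\to0$ gives $F(X)-F(X_t)\ge\frac m2\|X-X_t\|_F^2$. Therefore
\begin{align}
L_t(X)-L_t(X_t)&\ge\frac m2\|X-X_t\|_F^2+\ip A{X-X_t}\nonumber\\
&=\frac m2\Big\|X-X_t+\frac Am\Big\|_F^2-\frac{\|A\|_F^2}{2m}.\label{eq:square}
\end{align}
Drop the first term of the last line and use $L_t(X_t)\ge\min_\K L_{t-1}+J_t(X_t)$ to get
\[
J_t(X_t)\le\min_\K L_t-\min_\K L_{t-1}+\frac{\|A\|_F^2}{2m}.
\]
Summing over $t$ proves \eqref{eq:main}, since $\min_\K L_0=0$ and $\min_\K L_T\le\nu D^2/2+\min_\K\sum_{t=1}^TJ_t$.

Parts (a)--(c) follow by substitution, using $\sum_{t\le T}1/t\le1+\log T$. In (b), the choice of $V_0$ makes $A=\nabla J_t(X^\circ)$.
\end{proof}

Part (b) is the bound of \cite{VBEB}, with the gradient bound required at just one point. Part (a) requires none, and its algorithm does not need to know $\alpha$, $B$ or $T$. For the smoothed entropy, part (a) and Lemma~\ref{lem:logdet} give
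\[
R_T\le\frac{(1-\beta)^2B^2(\sigma+\epsilon)^2}{2\beta}(1+\log T).
\]
This stays bounded as $\epsilon\to0$, whereas the bound in \cite{VBEB} grows like $\epsilon^{-2}$. For the differential entropy itself, Section~\ref{sec:entropy} gives $\alpha=1/(2\sigma^2)$, and so
\[
R_T\le\frac{(1-\beta)^2B^2\sigma^2}{\beta}(1+\log T).
\]

Each round requires one convex program whose size does not depend on $t$. For the differential entropy, one eigendecomposition solves it (see the Appendix). For the smoothed entropy, it is a determinant maximization problem with linear matrix inequality constraints. For $\beta=0$, it is the projection $X_t=\Pi_\K(t\bar V_t/\nu)$, an operation also used in \cite{VBEB}.

In \cite{VBEB}, the bound \eqref{eq:goal} is stated for online gradient descent. We cover that algorithm too, by keeping the square in \eqref{eq:square} instead of dropping it. This is the argument of \cite{HAK}, arranged as an induction.

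\begin{lemma}\label{lem:ogd}
Let $\beta>0$, and suppose that $J$ is differentiable with $\|\nabla J\|_F\le G$ on $\K$ for all types. Then \eqref{eq:goal} also holds for the iterates $X_{t+1}=\Pi_\K(X_t-\nabla J_t(X_t)/(\alpha\beta t))$, from any $X_1\in\K$.
\end{lemma}
\begin{proof}
Fix $X\in\K$. It suffices to show, for all $t\ge0$, that
\[
\sum_{i=1}^t\Big[J_i(X)-J_i(X_i)+\frac{G^2}{2\alpha\beta i}\Big]\ge\frac{\alpha\beta t}{2}\|X-X_{t+1}\|_F^2.
\]
This is trivial for $t=0$. For $t\ge1$, put $A=\nabla J_t(X_t)$ and $m=\alpha\beta t$. To the claim for $t-1$, add the first-order form of \eqref{eq:sc},
\[
J_t(X)-J_t(X_t)\ge\ip A{X-X_t}+\tfrac{\alpha\beta}2\|X-X_t\|_F^2.
\]
The right sides sum to the right side of \eqref{eq:square}. That is at least $\frac m2\|X-X_{t+1}\|_F^2-\frac{G^2}{2m}$, because projecting $X_t-A/m$ onto $\K$ cannot increase its distance to $X$.
\end{proof}

\subsection{Bandit Feedback}
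Now the sender sees only the value of $J_t$ at the covariance it implements. As in \cite{VBEB}, assume that $\Sigma_0\succeq I$ and $|J_t|\le C$ on $\K$. Since \eqref{eq:main} holds for arbitrary symmetric matrices, we can apply it to estimates of $V_t$. We obtain these by occasional exploration, following \cite{AK}.

Let $E_1,\dots,E_n$ be an orthonormal basis of the symmetric matrices, where $n=d(d+1)/2$. Run Algorithm~\ref{alg:avg} with $V_0=O$ on the following estimates $\hat V_t$. With probability $1-p$, implement $X_t$ and set $\hat V_t=O$. Otherwise, draw $U$ uniformly from $\{\pm E_1,\dots,\pm E_n\}$, implement $Y=(\Sigma_0+U)/2\in\K$, and set $\hat V_t=\frac{2n}{p}\ip{V_t}{Y}U$. The sender knows $h$, so it can recover $\ip{V_t}{Y}$ from $J_t(Y)$.

\begin{lemma}
For suitable $p$ and $\nu$, this procedure has regret $\mathcal O(\sqrt{T\log T})$ if $\beta>0$, and $\mathcal O(T^{2/3})$ if $\beta=0$.
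\end{lemma}
\begin{proof}
We have $\E U=O$, $\E[\ip{V_t}UU]=V_t/n$ and $|\ip{V_t}Y|\le BD$. Hence, given the past, $\E\hat V_t=V_t$ and $\E\|\hat V_t\|_F^2\le4n^2B^2D^2/p$.

Apply \eqref{eq:main} to the estimates, and bound the minimum in it by the value at a minimizer of the true sum $\sum_tJ_t$. That minimizer is deterministic, and $X_t$ depends only on the past, so taking expectations restores the true costs. Exploration adds at most $2CpT$ in expectation. Thus
\[
R_T\le2CpT+\frac{\nu D^2}2+\frac{2n^2B^2D^2}{p}\sum_{t=1}^T\frac1{\nu+\alpha\beta t}.
\]
For $\beta>0$, take $\nu=0$ and $p=\sqrt{(1+\log T)/T}$. For $\beta=0$, take $\nu=T^{2/3}$ and $p=T^{-1/3}$.
\end{proof}

Both rates improve on the order $T^{3/4}$ in \cite[Lemma 5]{VBEB}. We do not claim that they are optimal.

\section{Conclusion and Discussion}
We have derived the full feedback guarantees of \cite{VBEB} for quadratic costs from the single inequality \eqref{eq:main}. The proof is short because a new receiver changes the sender's objective only by a linear term. For the same reason, the unbounded gradient of the entropy causes no difficulty.

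Section IV of \cite{VBEB} concerns a separate problem, with general convex sender costs and noiseless linear policies. Its feasible set is not convex, and we make no claim about it. In our proof, the Gaussian prior is used only to describe and implement the attainable covariances and to evaluate the entropy. An extension to other priors would have to replace those steps.

\section*{Appendix}
{\bf Computing $X_t$ for the entropy cost:}
This computation is not needed for the regret bounds. It is the reverse water-filling solution known in rational inattention \cite{Ful,MWY}. Let $\beta>0$, $\nu=0$ and $\Sigma_0\succ O$, and let $h$ be given by \eqref{eq:entropy}. With $P$ orthogonal, write
\[
-\tfrac{2(1-\beta)}{\beta}\Sigma_0^{1/2}\bar V_t\Sigma_0^{1/2}=P\,\mathrm{diag}(a_1,\dots,a_d)P^\top.
\]
After the substitution $X=\Sigma_0^{1/2}PZP^\top\Sigma_0^{1/2}$, Algorithm~\ref{alg:avg} minimizes $\sum_ia_iZ_{ii}-\log\det Z$ over $O\prec Z\preceq I$. By Hadamard's inequality $\det Z\le\prod_iZ_{ii}$, we may take $Z$ diagonal. The function $a_iz-\log z$ is minimized on $(0,1]$ at $z=1/\max\{1,a_i\}$. Hence
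\[
X_t=\Sigma_0^{1/2}P\,\mathrm{diag}\Big(\frac1{\max\{1,a_i\}}\Big)P^\top\Sigma_0^{1/2}.
\]

\end{document}
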